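\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{noitemsep,topsep=2pt}

\newcommand{\Luk}{{\normalfont\textsf{\L}}}
\newcommand{\Pmsf}{\mathsf{P}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\conp}{\mathsf{coNP}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\Sig}[1]{\Sigma^{\mathsf{P}}_{#1}}
\newcommand{\Pie}[1]{\Pi^{\mathsf{P}}_{#1}}
\newcommand{\Hmsf}{\mathsf{H}}
\newcommand{\Pmbb}{\mathbb{P}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\PropSol}{\mathcal{S}^{\mathsf{p}}}
\newcommand{\MinSol}{\mathcal{S}^{\min}}
\newcommand{\ThSol}{\mathcal{S}^{\mathsf{Th}}}
\newcommand{\AnySol}{\mathcal{S}^{*}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
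\newtheorem{definition}{Definition}
\newtheorem{convention}{Convention}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Complexity of Abduction in \L{}ukasiewicz Logic: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inoue and Kozhemiachenko classified the complexity of abduction in infinitely-valued \L{}ukasiewicz logic with a finite set of `interval literals', such as $p\geq c$, as hypotheses. They treat solution recognition, solution existence, relevance, and necessity for the full language, for theories of interval clauses, and for two easier fragments: simple clause theories (with a clause or term as the observation) and cover-free theories (with an interval term as the observation). We give a short proof of the whole classification. The upper bounds rest on linear programming and the Helly property of intervals. All the lower bounds come from one encoding of circuits in which the different notions of solution coincide. No result on classical abduction is used. A variant of the encoding shows that the upper bounds for theory-minimal solutions are tight, which they had left open.
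\end{abstract}

\section{Introduction}\label{sec:introduction}
To explain an observation $\chi$ against a theory $\Gamma$ is to choose hypotheses that are consistent with $\Gamma$ and, together with it, entail $\chi$. When variables stand for graded quantities, a natural hypothesis is a bound on a value, such as `the tank is at least half full'. This paper concerns the cost of reasoning about such explanations in \L{}ukasiewicz logic~$\Luk$.

\paragraph{Abduction in Fuzzy Logic}
Abduction over $\Luk$ goes back to \citet{YM95} and \citet{Voj99}. Its complexity was determined by \citet{IK25}, henceforth IK, whose definitions we adopt. Their main result is a classification, stated as eighteen theorems and summarised in Table~\ref{tab:main} below. In particular, solution existence is $\Sig2$-complete in general and $\np$-complete in two clause fragments. \citet{FIK26} use this work to obtain lower bounds for probabilistic abduction.

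The original proof is the only one we know of. It imports hardness from several classical problems: solution recognition and existence \citep{EG95a}, prime implicant recognition, and Horn abduction. Further reductions deal with properness and relevance, and the fragments call for the completeness of unit resolution on Horn clauses. The upper bounds use constraint tableaux, linear programming, a case analysis of `next weakest' literals, and a translation into Horn logic.

\paragraph{Related Techniques}
Our tools are old. Describing gates by one-directional implications is due to \citet{PG86}. Forcing an explanation to select a complete truth assignment is the standard source of hardness in abduction \citep{SL90,EG95a}; \citet{Yang26} has recently combined it with circuits in a Horn setting. Reducing $\Luk$-satisfiability to a choice of linear pieces follows \citet{Mun87} and \citet{Hae94}, and the treatment of simple clauses by linear inequalities is that of IK. Many-valued Horn clauses were studied by \citet{Hae96}, and the role of the Helly property in many-valued satisfiability by \citet{CCHS10}.

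\paragraph{Contributions}
We prove the entire classification from the complexity of linear programming and the textbook complete problems. Two observations shorten the proof. First, pairwise satisfiable interval literals are jointly satisfiable. This replaces both the `next weakest' literals and the translation into Horn logic. Second, a circuit can be turned into an abduction problem whose solutions are exactly the assignments it accepts. These solutions are proper and pairwise incompatible, hence minimal in every sense. So a single reduction serves every task, every notion of solution, and every fragment.

As a supplement, we show that IK's upper bounds for theory-minimal solutions are tight, answering a question of theirs. The closest result we know is the $\Pie2$-completeness of recognising coverage-based explanations of classifiers under constraints \citep{CA23}.

\paragraph{Plan of the Paper}
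Section~\ref{sec:Luk} fixes the logic and lists the facts we cite. Section~\ref{sec:terms} deals with interval terms and entailment. Section~\ref{sec:abduction} proves the classification. Section~\ref{sec:theorymin}, on which the classification does not depend, contains the new lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{\L{}ukasiewicz Logic}\label{sec:Luk}
An \emph{interval literal} has the form $p\lozenge c$, where $p$ is a variable, $\lozenge\in\{\leq,<,\geq,>\}$, and $c\in[0,1]$ is rational. Formulas are built from variables and interval literals using $\neg$, $\odot$, $\oplus$, and $\rightarrow$. We write $\bot$ for $p\odot\neg p$.

\begin{definition}[Semantics]\label{def:semantics}
A \emph{valuation} $v$ maps variables to $[0,1]$. We put $v(p\lozenge c)=1$ if $v(p)\lozenge c$, and $v(p\lozenge c)=0$ otherwise. Further,
\begin{align*}
v(\neg\phi)&=1-v(\phi), & v(\phi\odot\psi)&=\max(0,v(\phi)+v(\psi)-1),\\
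v(\phi\oplus\psi)&=\min(1,v(\phi)+v(\psi)), & v(\phi\rightarrow\psi)&=\min(1,1-v(\phi)+v(\psi)).
\end{align*}
A \emph{model} of a set $\Gamma$ gives all its members value $1$, and $\Gamma$ is \emph{satisfiable} if it has a model. We write $\Gamma\models\psi$ if $v(\psi)=1$ in every model $v$ of $\Gamma$, and call $\psi$ \emph{valid} if $\varnothing\models\psi$.
\end{definition}

Apart from the following standard facts, our proofs are self-contained.

\begin{proposition}\label{prop:facts}~
\begin{enumerate}
\item Rational linear programmes are solvable in polynomial time \citep{Kha79}.
\item Evaluating a monotone Boolean circuit on a given input is $\Pmsf$-complete under logspace reductions \citep{Gol77}.
\item Given classical CNFs $\alpha$ and $\beta$, deciding whether $\alpha$ is satisfiable and $\beta$ is not is $\DP$-complete \citep{PY84}.
\item Truth of closed prenex quantified Boolean formulas with $k$ alternating blocks, the first existential, is $\Sig{k}$-complete \citep{Sto76,Wra76}.
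\end{enumerate}
\end{proposition}

Item~1 also decides systems with strict inequalities: replace each $e<c$ by $e+\varepsilon\leq c$, add $\varepsilon\leq1$, and test whether $\varepsilon$ has a positive maximum.

\section{Interval Terms and Entailment}\label{sec:terms}
\begin{definition}[Terms, clauses, and theories]~
\begin{itemize}
\item A \emph{simple literal} is $p$ or $\neg p$ for a variable $p$. A \emph{simple (interval) term} is a $\odot$-conjunction, and a \emph{simple (interval) clause} an $\oplus$-disjunction, of simple (interval) literals.
\item A \emph{simple clause theory} is a finite set of simple clauses and interval terms.
\item A \emph{cover-free theory} is a finite set of implications, each with an interval term as its \emph{body} and an interval literal or $\bot$ as its \emph{head}, in which no literals $\lambda,\lambda'$ over the same variable occur with $\lambda\oplus\lambda'$ valid.
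\end{itemize}
\end{definition}

\begin{convention}
We identify $\neg(p\leq c)$ with $p>c$, and similarly for the other relations, so interval literals are closed under negation. An interval term is identified with the set of its literals.
\end{convention}

We begin with the Helly property.

\begin{lemma}\label{lem:helly}
A finite set of interval literals is satisfiable if all its subsets of size at most two are.
\end{lemma}
\begin{proof}
Variables can be treated separately. The values permitted by a literal form an initial or a final segment of $[0,1]$. Segments of the same kind are nested, so the intersection of all the segments for one variable is the intersection of at most two of them.
\end{proof}

Call an interval term $\sigma$ a \emph{strict weakening} of $\tau$ if $\tau\models\sigma$ and $\sigma\not\models\tau$. The lemma shows that at most $|\tau|$ strict weakenings contain all the others.

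\begin{proposition}\label{prop:weakening}
Let $\Hmsf$ be a finite set of interval literals and let $\tau\subseteq\Hmsf$ be satisfiable. For each non-valid $\lambda\in\tau$, put
\[\tau_\lambda=\{h\in\Hmsf\mid\tau\models h\text{ and }h\not\models\lambda\}.\]
Then $\sigma\subseteq\Hmsf$ is a strict weakening of $\tau$ iff it is a subset of some $\tau_\lambda$.
\end{proposition}
\begin{proof}
A strict weakening $\sigma$ fails to entail some $\lambda\in\tau$. Then $\lambda$ is not valid and $\sigma\subseteq\tau_\lambda$. Conversely, $\tau\models\tau_\lambda$, so $\tau_\lambda$ is satisfiable. Also, $\neg\lambda$ is satisfiable, both alone and with each $h\in\tau_\lambda$. By Lemma~\ref{lem:helly}, $\tau_\lambda\not\models\lambda$. Thus every subset of $\tau_\lambda$ is a strict weakening.
\end{proof}

\begin{proposition}\label{prop:entailment}
Given a finite set $\Gamma$, an interval term $\sigma$, and a formula $\psi$, deciding $\Gamma,\sigma\models\psi$ is
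\begin{enumerate}
\item in $\conp$ in general;
\item in $\Pmsf$ if $\Gamma$ is a simple clause theory and $\psi$ is a simple or interval clause or term;
\item in $\Pmsf$ if $\Gamma$ is cover-free and $\psi$ is an interval term.
\end{enumerate}
Each item covers $\psi=\bot$, which has the same value as $p<0$.
\end{proposition}
\begin{proof}
For Item~1, take an unknown $z_\phi\in[0,1]$ for every variable and subformula $\phi$. Guess the value of each interval literal and, for each binary connective, which argument of the $\min$ or $\max$ in Definition~\ref{def:semantics} is attained. The semantic conditions become linear: e.g., $z_{p\geq c}=0$ and $z_p<c$, or $z_{\phi\oplus\phi'}=1$ and $z_\phi+z_{\phi'}\geq1$. Add $z_\phi=1$ for each premise $\phi$, and $z_\psi<1$. The entailment fails iff some guess gives a feasible system.

For Item~2, a term is entailed iff each of its literals is, so we may assume that $\psi$ is a clause. A simple clause $\bigoplus_i l_i$ has value $1$ iff $\sum_i v(l_i)\geq1$. An interval clause has value below $1$ iff all its literals are false. Hence the countermodels are the solutions of a single linear system.

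For Item~3, note that $\Gamma,\sigma\models\lambda$ iff $\Gamma\cup\sigma\cup\{\neg\lambda\}$ is unsatisfiable. So it is enough to decide whether $\Gamma\cup\sigma$ is satisfiable for an arbitrary interval term $\sigma$. While $\sigma$ entails the body of an unused implication, \emph{use} it by adding its head to $\sigma$ (reading $\bot$ as $p<0$). This preserves the models of $\Gamma\cup\sigma$ and takes polynomial time by Item~2. If the final $\sigma$ is unsatisfiable, we are done. Otherwise, put
\[N=\{\neg\lambda\mid\lambda\text{ is an interval literal occurring in }\Gamma\text{ and }\sigma\not\models\lambda\}.\]
Each member of $N$ is satisfiable together with $\sigma$. Any two members are jointly satisfiable: by cover-freeness if they share their variable, and trivially if not. By Lemma~\ref{lem:helly}, $\sigma\cup N$ has a model. In it, every used implication has a true head and every unused one a false body. So it is a model of $\Gamma\cup\sigma$.
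\end{proof}

\section{Abduction in \L{}ukasiewicz Logic and Its Clause Fragments}\label{sec:abduction}
\begin{definition}[Problems and solutions]
An \emph{abduction problem} $\Pmbb=\langle\Gamma,\chi,\Hmsf\rangle$ consists of a finite set of formulas $\Gamma$, a formula $\chi$, and a finite set $\Hmsf$ of interval literals called \emph{hypotheses}.
\begin{itemize}
\item A \emph{solution} is a term $\tau\subseteq\Hmsf$ with $\Gamma,\tau\models\chi$ and $\Gamma,\tau\not\models\bot$. It is \emph{proper} if $\tau\not\models\chi$.
\item A proper solution is \emph{entailment-minimal} if none of its strict weakenings is a proper solution.
\item A proper solution $\tau$ is \emph{theory-minimal} if $\Gamma,\tau\models\sigma$ implies $\Gamma,\sigma\models\tau$ for every proper solution $\sigma$.
\end{itemize}
The four sets of solutions are denoted by $\Sol(\Pmbb)$, $\PropSol(\Pmbb)$, $\MinSol(\Pmbb)$, and $\ThSol(\Pmbb)$. A hypothesis is \emph{relevant} w.r.t.\ such a set if it occurs in some member, and \emph{necessary} if it occurs in every member.
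\end{definition}

\begin{definition}[Fragments]
A problem is
\begin{itemize}
\item \emph{IC} if $\Gamma$ consists of interval clauses;
\item \emph{SC} if $\Gamma$ is a simple clause theory and $\chi$ is a simple or interval clause or term;
\item \emph{CF} if $\Gamma$ is cover-free and $\chi$ is an interval term.
\end{itemize}
\end{definition}

These are the fragments of IK.\footnote{Their Theorem~17, on relevance for cover-free theories, does not repeat the restriction on the observation made in their Theorem~15. We read it with that restriction. Some restriction is needed unless $\np=\conp$: if $q$ does not occur in $\chi$, the hypothesis of $\langle\varnothing,\chi,\{q\geq1\}\rangle$ occurs in a solution iff $\chi$ is valid.} From now on, $\AnySol$ stands for any one of $\Sol$, $\PropSol$, and $\MinSol$. Table~\ref{tab:main} lists the results. Theorems~\ref{thm:recognition}--\ref{thm:threlevance} below together contain Theorems~1--18 of IK. All our lower bounds for IC problems hold with a single variable as the observation.

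\begin{table}[t]
\centering
\begin{tabular}{lcc}
Task & general, IC & SC, CF\\\midrule
$\tau\in\AnySol(\Pmbb)$? & $\DP$ & $\Pmsf$\\[.2em]
$\AnySol(\Pmbb)\neq\varnothing$? & $\Sig2$ & $\np$\\[.2em]
relevance w.r.t.\ $\AnySol(\Pmbb)$ & $\Sig2$ & $\np$\\[.2em]
necessity w.r.t.\ $\AnySol(\Pmbb)$ & $\Pie2$ & $\conp$\\\midrule
$\tau\in\ThSol(\Pmbb)$? & $\Pie2$ & $\conp$\\[.2em]
relevance w.r.t.\ $\ThSol(\Pmbb)$ & $\Sig3$ & $\Sig2$\rlap{ $\dagger$}\\[.2em]
necessity w.r.t.\ $\ThSol(\Pmbb)$ & $\Pie3$ & $\Pie2$\rlap{ $\dagger$}
\end{tabular}
\caption{Each task is complete for the class shown. The classification of IK consists of the upper block and of membership for the entries of the lower block not marked $\dagger$.}
\label{tab:main}
\end{table}

\subsection{Circuits as Abduction Problems}
For simple literals, put $[p]=(p\geq1)$ and $[\neg p]=(p\leq0)$. Thus $[l]$ is true iff $l$ has value $1$. A \emph{rule} $u_1,\dots,u_k\Rightarrow g$ over simple literals can be written in either of two forms:
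\[u_1\odot\dots\odot u_k\rightarrow g\quad\text{(simple form)},\qquad[u_1]\odot\dots\odot[u_k]\rightarrow[g]\quad\text{(interval form)}.\]
Since $\bigodot_i\phi_i\rightarrow\psi$ has the same value as $\bigoplus_i\neg\phi_i\oplus\psi$, these amount to a simple clause and an interval clause, respectively. Every set of rules in interval form is cover-free, because all its literals are false at $\frac12$. We need only two properties of rules, and both forms have them:
\begin{enumerate}[(R1)]
\item if $\min_i v(u_i)\leq v(g)$, then $v$ is a model of the rule;
\item if $v$ is a model of the rule and $v(u_i)=1$ for all $i$, then $v(g)=1$.
\end{enumerate}

Our \emph{circuits} have simple literals as leaves and $\wedge$- and $\vee$-gates of any positive fan-in. They include monotone circuits and, by the De Morgan laws, classical formulas. We name the gates by fresh variables. Given a valuation $v$, let $\hat v(u)$ be the value of the node $u$ when leaves are evaluated by $v$, $\wedge$ is $\min$, and $\vee$ is $\max$.

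For a circuit $C$ with output gate $o$, the theory $\Gamma_C$ describes each gate $g$ with inputs $u_1,\dots,u_k$. It contains the rule $u_1,\dots,u_k\Rightarrow g$ if $g$ is an $\wedge$-gate, and the $k$ rules $u_i\Rightarrow g$ if $g$ is an $\vee$-gate.

\begin{lemma}\label{lem:circuit}
Let $\Delta$ be a set of formulas without gate variables. Then $\Gamma_C\cup\Delta$ is satisfiable iff $\Delta$ is. Moreover, $\Gamma_C,\Delta\models o$ iff $\hat v(o)=1$ for every model $v$ of $\Delta$.
\end{lemma}
\begin{proof}
Take a model $v$ of $\Delta$ and reset each gate variable $g$ to $\hat v(g)$. By (R1), we get a model of $\Gamma_C\cup\Delta$ in which $o$ has value $\hat v(o)$. This gives the first claim and the `only if' part of the second. For the `if' part, (R2) and induction on nodes show that, in a model $v$ of $\Gamma_C$, $\hat v(u)=1$ implies $v(u)=1$.
\end{proof}

We now give the reduction. Let $X\neq\varnothing$, $Y$, and $Z$ be disjoint finite sets of variables. Let $B$ be a circuit over $X\cup Y$, and $\alpha$ a possibly empty set of classical clauses over $Z$. Put
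\begin{align*}
C&=B\wedge\bigwedge_{x\in X}(x\vee\neg x),\qquad\qquad\Hmsf=\{[x],[\neg x]\mid x\in X\},\\
\Theta&=\{[y]\oplus[\neg y]\mid y\in Y\}\cup\Big\{\bigoplus_{l\in\kappa}[l]\Bigm|\kappa\in\alpha\Big\},
\end{align*}
and $\Pmbb(B,\alpha)=\langle\Gamma_C\cup\Theta,o,\Hmsf\rangle$. This problem is computable in logarithmic space. With rules in interval form, it is IC. If $Y$ and $\alpha$ are empty, so is $\Theta$. The problem is then SC in simple form, and CF in interval form once the observation $o$ is replaced by $[o]$, which has the same models.

For $a\in\{0,1\}^X$, let $\tau^a=\{[x]\mid a(x)=1\}\cup\{[\neg x]\mid a(x)=0\}$.

\begin{proposition}\label{prop:reduction}
If $\alpha$ is classically unsatisfiable, $\Pmbb=\Pmbb(B,\alpha)$ has no solutions. Otherwise,
\[\Sol(\Pmbb)=\PropSol(\Pmbb)=\MinSol(\Pmbb)=\ThSol(\Pmbb)=\{\tau^a\mid B(a,b)=1\text{ for all }b\in\{0,1\}^Y\}.\]
\end{proposition}
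\begin{proof}
Rounding down a model of $\Theta$ gives a classical model of $\alpha$, which proves the first claim. Now let $\alpha$ be satisfiable. Then the restrictions to $Y$ of the models of $\Theta$ are exactly the $b\in\{0,1\}^Y$, and $\Theta$ places no condition on $X$.

A solution $\tau$ is satisfiable, so it cannot contain both $[x]$ and $[\neg x]$. If it contained neither, $\Theta\cup\tau$ would have a model with $v(x)=\frac12$ and hence $\hat v(o)\leq\frac12$, contrary to Lemma~\ref{lem:circuit}. So $\tau=\tau^a$ for some $a$. On the models of $\Theta\cup\tau^a$, the values of $\hat v(o)$ are the values $B(a,b)$. By Lemma~\ref{lem:circuit}, $\tau^a$ is a solution iff they all equal $1$.

Every solution is proper, as it does not mention $o$. Distinct solutions contradict each other, while each is consistent with the theory. So none entails another, with or without the theory, and all are minimal in both senses.
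\end{proof}

\subsection{Solution Recognition}
\begin{theorem}\label{thm:recognition}
Deciding $\tau\in\AnySol(\Pmbb)$ is $\DP$-complete for general and IC problems, and $\Pmsf$-complete for SC and CF problems.
\end{theorem}
\begin{proof}
For membership, check that $\tau\subseteq\Hmsf$ and consider the conditions
\[\text{(a) }\Gamma,\tau\models\chi;\quad\text{(b) }\Gamma,\tau\not\models\bot;\quad\text{(c) }\tau\not\models\chi;\quad\text{(d) }\Gamma,\tau_\lambda\not\models\chi\text{ for all non-valid }\lambda\in\tau.\]
Solutions are defined by (a) and (b), and proper solutions by (a)--(c). Conditions (b) and (c) pass from $\tau$ to every term it entails. So a proper solution is entailment-minimal iff no strict weakening within $\Hmsf$ satisfies (a). By Proposition~\ref{prop:weakening}, this is (d).\footnote{If the empty term is not admitted as a solution, omit from (d) those $\lambda$ with $\tau_\lambda=\varnothing$. Nothing else depends on this convention.} The terms $\tau_\lambda$ are computable in polynomial time by Proposition~\ref{prop:entailment}(2) with the empty theory. By the same proposition, (a) is in $\conp$, the conjunction of (b)--(d) is in $\np$, and all four are in $\Pmsf$ for SC and CF problems.

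For hardness, we use Proposition~\ref{prop:reduction}. With $Y=\varnothing$, we have $\tau^a\in\AnySol(\Pmbb(B,\varnothing))$ iff $B(a)=1$, which gives $\Pmsf$-hardness. Next, take CNFs $\alpha$ over $Z$ and $\beta$ over $Y$, and let $X=\{x\}$. Then $\{[x]\}\in\AnySol(\Pmbb(\neg\beta,\alpha))$ iff $\alpha$ is satisfiable and $\beta$ is not, which gives $\DP$-hardness.
\end{proof}

\begin{theorem}\label{thm:threcognition}
Deciding $\tau\in\ThSol(\Pmbb)$ is in $\Pie2$, and in $\conp$ for SC and CF problems.
\end{theorem}
\begin{proof}
To refute $\tau\in\ThSol(\Pmbb)$, either find that $\tau\notin\PropSol(\Pmbb)$, or guess $\sigma\subseteq\Hmsf$ and check that $\sigma\in\PropSol(\Pmbb)$, $\Gamma,\tau\models\sigma$, and $\Gamma,\sigma\not\models\tau$. By Proposition~\ref{prop:entailment}, the checks take polynomial time with an $\np$ oracle, and without one for SC and CF problems.
\end{proof}

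\subsection{Solution Existence}
\begin{theorem}\label{thm:existence}
Deciding $\AnySol(\Pmbb)\neq\varnothing$ is $\Sig2$-complete for general and IC problems, and $\np$-complete for SC and CF problems.
\end{theorem}
\begin{proof}
For membership, guess $\tau\subseteq\Hmsf$ and apply Theorem~\ref{thm:recognition}. For hardness, Proposition~\ref{prop:reduction} shows that $\AnySol(\Pmbb(B,\varnothing))\neq\varnothing$ iff
\begin{equation}\label{eq:qbf}
\exists a\in\{0,1\}^X\ \forall b\in\{0,1\}^Y\colon\ B(a,b)=1.
\end{equation}
Deciding \eqref{eq:qbf} is $\Sig2$-hard, and $\np$-hard when $Y=\varnothing$.
\end{proof}

\subsection{Relevance and Necessity of Hypotheses}
\begin{theorem}\label{thm:relevance}
Relevance (resp.\ necessity) w.r.t.\ $\AnySol(\Pmbb)$ is $\Sig2$-complete (resp.\ $\Pie2$-complete) for general and IC problems, and $\np$-complete (resp.\ $\conp$-complete) for SC and CF problems.
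\end{theorem}
\begin{proof}
To verify that $\lambda$ is relevant (not necessary), guess $\tau\subseteq\Hmsf$ containing (omitting) $\lambda$ and apply Theorem~\ref{thm:recognition}. For hardness, add a fresh variable $x_0$ to $X$ and consider $\Pmbb(x_0\vee B,\varnothing)$. By Proposition~\ref{prop:reduction}, $[\neg x_0]$ is relevant iff $[x_0]$ is not necessary iff \eqref{eq:qbf} holds.
\end{proof}

\begin{theorem}\label{thm:threlevance}
Relevance (resp.\ necessity) w.r.t.\ $\ThSol(\Pmbb)$ is in $\Sig3$ (resp.\ $\Pie3$). For SC and CF problems, it is in $\Sig2$ (resp.\ $\Pie2$).
\end{theorem}
\begin{proof}
Make the same guess and apply Theorem~\ref{thm:threcognition}.
\end{proof}

This completes the proof of the classification.

\section{Hardness for Theory-Minimal Solutions}\label{sec:theorymin}
We now add a hypothesis $[t]$ that entails a whole family of candidate solutions, so that it is theory-minimal only if all of them fail. The idea adapts the saturation technique from disjunctive logic programming \citep{EG95b}.

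\begin{theorem}\label{thm:tight}
The tasks in Theorems~\ref{thm:threcognition} and~\ref{thm:threlevance} are complete for the classes given there. The lower bounds for general problems hold already for IC problems.
\end{theorem}
\begin{proof}
Let $B$ be a circuit over disjoint, possibly empty sets $X$, $W$, and $Y$. Take fresh variables $s$, $t$, and $w'$ for $w\in W$, and put $U=\{s,t\}\cup\{w,w'\mid w\in W\}$. For $V\subseteq U$, write $[V]=\{[u]\mid u\in V\}$. Obtain $B'$ from $B$ by replacing each leaf $\neg w$, $w\in W$, with $w'$, and put
\begin{align*}
C&=(t\vee B')\wedge s\wedge\bigwedge_{x\in X}(x\vee\neg x)\wedge\bigwedge_{w\in W}(w\vee w'),\\
\Theta&=\{[y]\oplus[\neg y]\mid y\in Y\}\cup\{(t\Rightarrow u)\mid u\in U\}\cup\{(w,w'\Rightarrow t)\mid w\in W\},\\
\Hmsf&=\{[x],[\neg x]\mid x\in X\}\cup[U].
\end{align*}
Let $\Gamma=\Gamma_C\cup\Theta$. As before, $\langle\Gamma,o,\Hmsf\rangle$ can be written as an IC problem, and as an SC or a CF problem when $Y=\varnothing$. As in Proposition~\ref{prop:reduction}, every solution is proper and has the form $\tau^a\cup[V]$. Call such a term \emph{full} if $t\in V$ or $\{w,w'\}\subseteq V$ for some $w\in W$. We analyse the two cases using Lemma~\ref{lem:circuit}.

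A full term is consistent with $\Theta$, and together they force all of $U$ to $1$. So it is a solution, equivalent modulo $\Gamma$ to $\tau^a\cup[U]$.

If the term is not full, the characteristic function of $V$ satisfies the rules of $\Theta$ by (R1). So the term is consistent with $\Gamma\cup\{[\neg t]\}$, and does not entail any full term modulo $\Gamma$. This function is the least assignment to $U$ satisfying $[V]$, and $C$ is monotone in the variables of $U$. Hence the term is a solution iff $s\in V$, exactly one of $w,w'$ is in $V$ for each $w\in W$, and $B(a,d,b)=1$ for all $b\in\{0,1\}^Y$, where $d\in\{0,1\}^W$ is the characteristic function of $V\cap W$.

Modulo $\Gamma$, a full solution containing $\tau^a$ entails exactly the solutions containing $\tau^a$. It is therefore theory-minimal iff all of these are full, that is, iff
\begin{equation}\label{eq:full}
\forall d\in\{0,1\}^W\ \exists b\in\{0,1\}^Y\colon\ B(a,d,b)=0.
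\end{equation}
Taking $X=\varnothing$ and testing $\{[t]\}$, we see that recognition is $\Pie2$-hard, and $\conp$-hard when $Y=\varnothing$.

Finally, every solution that contains $[t]$ or omits $[s]$ is full, and the solution $\tau^a\cup\{[t]\}$ does both. So, w.r.t.\ theory-minimal solutions, $[t]$ is relevant iff $[s]$ is not necessary iff \eqref{eq:full} holds for some $a\in\{0,1\}^X$. Deciding this is $\Sig3$-hard, and $\Sig2$-hard when $Y=\varnothing$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}
We have derived IK's classification from one fact about intervals and one reduction, and have shown that every entry of Table~\ref{tab:main} is tight. The proof also locates the difference between the two columns. Excluded middle in the \emph{circuit} makes a solution choose a classical value for $x$. This simulates an existential quantifier and is available in every fragment. Excluded middle in the \emph{theory}, $[y]\oplus[\neg y]$, makes entailment range over the classical values of $y$. This simulates a universal quantifier, and it is the only ingredient of the $\Sig2$-hardness proof that the SC and CF fragments lack.

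The connectives of $\Luk$ played a small part: the upper bounds in Section~\ref{sec:abduction} depend on them through Proposition~\ref{prop:entailment}, and the encoding of gates through (R1) and (R2). It would be natural to try the same argument for other fuzzy logics, and for the degree-preserving entailment that IK propose as a topic for further study.

\end{document}
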